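# Cube, Simplex, Prism: The Exact Worst-Case Coverage of Greedy Prediction-Powered Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized PPI++ (GPPI) with greedy selection builds one confidence interval for each of $m$ transformations of a prediction and reports the shortest. Its coverage guarantee assumes that one transformation is strictly best. We determine the worst-case asymptotic coverage without this assumption. It is the Gaussian measure of one of three polytopes: (1) a cube, for unrestricted outcomes, so that choosing the shortest interval can be as bad as choosing adversarially; (2) a regular simplex, for a fixed distribution in which the prediction never determines the outcome; (3) a prism over a regular simplex, when such a distribution may vary with the sample size. The first two formulas hold for all $m\ge2$ and all levels. The third is proved in a range that yields the smallest valid critical value for every $m$ and every confidence level of at least one half. The proofs rest on two sharp inequalities for two-sided coverage after any Gaussian selection rule with convex regions. One follows from a folding theorem: inside a proper convex cone, the two tails of a linear functional together weigh no more than one tail of another.

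## 1 Introduction

Predictions of individual behavior, such as those of persona-based LLM simulations, can shorten confidence intervals for a population mean. They often help more after a nonlinear correction. Since the right correction is unknown, Benomar et al. (2026) propose trying $m$ transformations and keeping the one with the smallest estimated variance. They prove nominal asymptotic coverage when the best transformation is unique, and use $m=10$ in their experiments.

However, transformations designed for the same purpose may perform almost equally well. Sampling noise then decides among them, and the same noise moves the center of the interval. This leads to the question studied here: *how low can the coverage of the shortest GPPI interval be, and exactly how much must it be widened?*

**Prediction-powered inference.** PPI and PPI++ (Angelopoulos et al., 2023a,b) debias predictions with a labeled sample. Nonlinear corrections are also studied by van der Laan and van der Laan (2026). Pointwise guarantees after model selection are well known to fail uniformly (Leeb and Pötscher, 2005), and choosing the smallest conformal set can destroy coverage (Hegazy et al., 2025). Our aim is the exact size of the failure for greedy GPPI.

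**Inference after selection.** Simultaneous intervals protect against every selection rule (Šidák, 1967; Berk et al., 2013) and give the coverage bound $(1-\alpha)^m$. Better bounds are known when the *largest estimate* is selected. Fuentes et al. (2018) and Benjamini et al. (2019) treat independent estimates, and the latter show that the larger of two can need no correction. For unknown covariance, Shi and Barber (2026, Eq. (4.5)) use the miscoverage bound $(m+1)\alpha/2$. Greedy GPPI instead selects on scores that differ from the estimates. Andrews et al. (2024) construct conditional and hybrid intervals for such Gaussian models. We are not aware of an exact worst-case formula for the ordinary interval in that setting.

**Gaussian inequalities.** We use the theorem of Mulgund (2026) that the regular simplex stochastically maximizes a Gaussian maximum. That theorem is one-sided, and our main task is to reduce two-sided coverage to it without loss. Comparing convex sets with half-planes through Ehrhard's inequality follows Szarek and Werner (1999), and the threshold $1/2$ arises as in Fogarty (2026). Reflection arguments are classical; a related one-tailed argument for cones appears in arXiv:2612.42036, Appendix F.3.1.

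### 1.1 Contributions and Organization

**Statistical contributions.** Section 2 gives the three worst-case coverages and the resulting critical values. It also describes a simple persona model in which the shortest interval asymptotically misses whenever any candidate interval does.

**Gaussian contributions.** Section 3 gives the folding theorem and the sharp bounds for conical and convex selection regions, under arbitrary covariance. The convex bound agrees to first order in $\alpha$ with the bound $(m+1)\alpha/2$ above. It is strictly stronger, allows arbitrary Gaussian scores, and is attained. All proofs are in the appendices.

## 2 Coverage of GPPI with greedy selection

**Problem setup.** We observe $n$ i.i.d. pairs $(X_i,Y_i)$ and $N$ further independent copies of $X$. The target is $\theta^*=\mathbb E Y$, and $r_n=n/N$. Given a predictor $f$ and transformations $\phi^j:\mathbb R\to\mathbb R^{d_j}$, write $\phi_j=\phi^j(f(X))$, $\Sigma_j=\mathrm{Cov}(\phi_j)$ and $\sigma_j=\mathrm{Cov}(Y,\phi_j)$. GPPI estimates $\Sigma_j$ on the unlabeled sample and $\sigma_j$ on the labeled sample, and sets

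$$\hat\lambda_j=\frac{\hat\Sigma_j^{-1}\hat\sigma_j}{1+r_n},\qquad \hat\theta_j=\bar Y+\hat\lambda_j^T(\bar\phi_j^U-\bar\phi_j^L),\qquad \hat V_j=Q_j(\hat\lambda_j).$$

Here $Q_j(\lambda)$ is the labeled sample variance of $Y-\lambda^T\phi_j$ plus $r_n\lambda^T\hat\Sigma_j\lambda$. Thus $\hat V_j$ estimates

$$V_j=\mathrm{Var}(Y)-\sigma_j^T\Sigma_j^{-1}\sigma_j/(1+r_n).$$

Let $z=\Phi^{-1}(1-\alpha/2)$ and $I_j=[\hat\theta_j\pm z(\hat V_j/n)^{1/2}]$. The greedy rule reports $I_{\hat j}$, where $\hat j$ minimizes $\hat V_j+\pi_n(d_j)$. We allow any deterministic penalty $\pi_n(d)=o(n^{-1/2})$. This covers the unpenalized, AIC and BIC rules of Benomar et al.

An *instance* consists of $f$, the $m$ transformations, sample sizes with $r_n\to r\in[0,\infty)$, and laws $P_n$ of $(X,Y)$. We require, for some constant $K$ and all large $n$,

$$|Y|\le K,\qquad \|\phi_j\|\le K,\qquad \Sigma_j\succeq I/K,\qquad V_j\ge 1/K .$$

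The *coverage* of the instance is $\liminf_n\mathbb P(\theta^*\in I_{\hat j})$. The instance is *fixed* if $P_n$ does not depend on $n$. It is *noisy* if also $\mathrm{Var}(Y\mid f(X))\ge1/K$ almost surely.

For $k\ge2$, let $D_k(z)=\mathbb P(\max_{i\le k}\xi_i\le z)$, where the $\xi_i$ are jointly Gaussian, standard, and have common correlation $-1/(k-1)$. This is the Gaussian measure of a centered regular simplex with $k$ facets and inradius $z$. Put $D_1=\Phi$ and $D_0=1$. Then $D_2(z)=1-\alpha$ and $D_k(z)\ge1-k\alpha/2$.

**Theorem 2.1 (Worst-case coverage).** *Let $m\ge2$ and $\alpha\in(0,1)$.*

*(i) **Cube.** The infimum of the coverage over all instances, or over fixed instances, is $(1-\alpha)^m$.*

*(ii) **Simplex.** The infimum over fixed noisy instances is $D_m(z)$.*

*(iii) **Prism.** The infimum over noisy instances is $(1-\alpha)D_{m-1}(z)$ whenever $D_{m-1}(z)\ge1/2$, and in particular whenever $(m-1)\alpha\le1$. In all cases it lies between $(1-\alpha)D_m(z)$ and $(1-\alpha)D_{m-1}(z)$.*

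*The same statements hold if only instances with $r>0$ are allowed.*

At nominal level 95%, the formulas take the following approximate values.

| | $m=2$ | $m=5$ | $m=10$ |
|---|---|---|---|
| Fixed noisy instances (simplex) | 0.950 | 0.876 | 0.764 |
| Noisy instances (prism) | 0.926 | 0.855 | 0.746 |
| All instances (cube) | 0.903 | 0.774 | 0.599 |

With noisy outcomes, an exact tie between two candidates is therefore harmless, while a near tie is not.

The instances used for (iii) have a unique best transformation for every large $n$. So the constant in the coverage bound of Benomar et al. (2026, Corollary B.14) must depend on the gap between the two smallest variances. Their asymptotic conclusion for a fixed law with a unique minimizer is unaffected.

### 2.1 Forced-choice personas

The infima are approached with very accurate predictions and $N\gg n$. The next example shows that a substantial loss already occurs at moderate accuracy.

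Let $Y\in\{-1,0,1\}$ record a user's preference between two items, with $\mathbb P(Y=1)=\mathbb P(Y=-1)=p/2$ and $0<p<1$. Persona $j$ reports $B_j=Y$ if the user has a preference, and an independent fair sign otherwise. Let $f$ encode $X=(B_1,\dots,B_m)$ injectively, and let $\phi^j$ read off $B_j$.

**Proposition 2.2 (The shortest interval is the worst).** *In this fixed instance with $r=0$,*

$$\lim_n\mathbb P(\theta^*\in I_{\hat j})=\lim_n\mathbb P\Big(\theta^*\in\bigcap_jI_j\Big)=\mathbb P\Big(\max_{1\le j\le m}\big|\sqrt{1-p}\,G_0+\sqrt p\,G_j\big|\le z\Big),$$

*where the $G_j$ are independent standard normals. The coverage is continuous in $r$ at $r=0$.*

The gain in effective sample size is $p/(1-p)$. With a gain of 30% and $m=10$, a nominal 95% interval has limiting coverage of about 81%.

Here the candidates have the same residual mean square up to negligible terms. A sample variance subtracts the squared sample mean, so the smallest variance belongs to the candidate with the largest error.

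### 2.2 Calibration

**Corollary 2.3 (Optimal critical value).** *Let $m\ge2$ and $0<\beta\le1/2$. The smallest critical value $z$ giving coverage at least $1-\beta$ on every noisy instance is the solution of*

$$(2\Phi(z)-1)\,D_{m-1}(z)=1-\beta .$$

*For fixed noisy instances the equation is $D_m(z)=1-\beta$. For all instances it is $(2\Phi(z)-1)^m=1-\beta$.*

For $m=10$ and $\beta=0.05$, the solutions are about $2.60$, $2.57$ and $2.80$. Replacing $1.96$ by $2.60$ requires about 77% more data for the same width.

**Other selection strategies.** The standard device of a pilot sample avoids this asymptotic cost. Select on a vanishing fraction of both samples whose size tends to infinity, then compute the selected interval on all the data. By Lemma B.1, the pilot contributes $o_p(1)$ to each standardized error, and the selected variance is $\min_jV_j+o_p(1)$. Coverage is then nominal on every instance.

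## 3 Gaussian selection with convex regions

In a noisy instance, the differences between estimated variances are asymptotically affine functions of a Gaussian vector. The selection regions are therefore convex, and they are cones if the instance is fixed. We now bound the coverage for all such regions.

**Problem setup.** Let $G$ have the standard Gaussian law $\gamma$ on $\mathbb R^d$, $d\ge2$. Let $C_1,\dots,C_k$, with $k\le m$, be closed convex sets that cover $\mathbb R^d$ and have nonempty, disjoint interiors. Let $J$ be the almost surely unique index with $G\in C_J$. For arbitrary unit vectors $u_j$, put

$$c=\mathbb P(|\langle u_J,G\rangle|\le z).$$

All cones have their apex at the origin.

**Theorem 3.1 (Folding).** *Let $C\ne\mathbb R^d$ be a closed convex cone with nonempty interior, and let $u$ be a unit vector. There is a unit vector $v$ such that, for every $z>0$,*

$$\gamma\{x\in C:|\langle u,x\rangle|>z\}\le\gamma\{x\in C:\langle v,x\rangle>z\}.$$

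Unless both $u$ and $-u$ lie in $C$, one can take $v$ proportional to $P_Cu+P_C(-u)$, where $P_C$ is Euclidean projection onto $C$. For an orthant, this sum is the coordinatewise absolute value of $u$.

**Theorem 3.2 (Sharp coverage after convex selection).** *Let $m\ge2$.*

*(i) **Conical regions.** If every $C_j$ is a cone, then $c\ge D_m(z)$.*

*(ii) **Convex regions.** In general $c\ge(1-\alpha)D_m(z)$. If $D_{m-1}(z)\ge1/2$, then $c\ge(1-\alpha)D_{m-1}(z)$.*

Selecting the largest coordinate of a regular simplex vector attains (i). To attain the last bound in (ii), take a simplex vector with $m-1$ coordinates and one independent default coordinate. Select the largest simplex coordinate if it exceeds $z$, and the default otherwise.

## 4 Conclusion

We computed the worst-case coverage of greedy GPPI in three classes of instances, together with the smallest critical values that repair it. These are worst-case statements over laws and transformations, and they do not show that a particular library undercovers on a particular dataset. One case remains open. When $D_{m-1}(z)<1/2$, we only locate the infimum in Theorem 2.1(iii) between the prism values for $m+1$ and $m$ candidates. This does not affect calibration at confidence levels of at least one half.

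## A Gaussian selection

We use three known inequalities. In the first two, $Z_1,\dots,Z_k$ are jointly Gaussian standard normals with arbitrary correlations.

- **Šidák (1967).** $\mathbb P(\max_j|Z_j|\le z)\ge(1-\alpha)^k$.
- **Mulgund (2026, Theorem 1.1).** $\mathbb P(\max_jZ_j\le z)\ge D_k(z)$. Repeating a coordinate shows that $D_k(z)$ is nonincreasing in $k$.
- **Ehrhard (1983).** For convex sets $A,B$ of measure in $(0,1)$ and $t\in[0,1]$,
$$\Phi^{-1}(\gamma(tA+(1-t)B))\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B)).$$

### A.1 Proof of Theorem 3.1

The set $C\cap(-C)$ is a proper subspace. Both sides of the inequality are continuous in their unit vectors, so by compactness we may assume $u\notin C\cap(-C)$.

**Choice of $v$.** Put $a=P_Cu$, $b=P_C(-u)$ and $e=a+b\in C$. The optimality conditions for projection onto a cone give

$$\langle u,a\rangle=\|a\|^2,\qquad\langle u,b\rangle=-\|b\|^2,\qquad-\langle b,x\rangle\le\langle u,x\rangle\le\langle a,x\rangle\quad(x\in C).\tag{1}$$

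Hence $\langle e,x\rangle\ge0$ on $C$. If $e=0$, then (1) and the nonempty interior force $u=a$ and $-u=b$, which we excluded. Expanding with (1) gives $\|u-a+b\|^2=1-\|e\|^2$, so $\|e\|\le1$.

Set $v=e/\|e\|\in C$. For $x\in C$ and $t\ge\|e\|$,

$$0\le\langle e,x\rangle\le\langle v,x\rangle,\qquad\langle u,x\rangle\le\langle e-b,x\rangle\le\langle tv-b,x\rangle.\tag{2}$$

Let $\Pi$ be a two-dimensional subspace containing $a$ and $b$. The measure $\gamma$ is a mixture of uniform measures on the circles

$$\Gamma=\{y+w:w\in\Pi,\ \|w\|=\rho\},\qquad y\in\Pi^\perp,\ \rho>0 .$$

It suffices to prove the inequality for angular measure on each circle. By (2), $C\cap\Gamma$ lies in the half-circle where $\langle v,x\rangle\ge0$.

**Case 1: $C\cap\Gamma$ meets both tails.** Take $x_\pm\in C\cap\Gamma$ with $\pm\langle u,x_\pm\rangle>z$, and consider the arc joining them in the half-circle. Each of its points is a point of the chord plus a nonnegative multiple of $v$. So the arc lies in $C$.

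It contains a subarc on which $|\langle u,x\rangle|\le z$, with values $z$ and $-z$ at the endpoints. This subarc has chord at least $2z$, hence angle at least $2\arcsin(z/\rho)$. On the other hand, $\Gamma\cap\{0\le\langle v,x\rangle\le z\}$ has total angle exactly $2\arcsin(z/\rho)$.

Within $C\cap\Gamma$, the set $\{|\langle u,x\rangle|\le z\}$ thus has measure at least that of $\{\langle v,x\rangle\le z\}$. Taking complements proves the claim.

**Case 2: $C\cap\Gamma$ meets at most one tail.** Replacing $u$ by $-u$ exchanges $a$ and $b$ and preserves $v$. So we may assume $\langle u,x\rangle\ge-z$ on $C\cap\Gamma$. Define

$$B=\{x\in C\cap\Gamma:\langle u,x\rangle>z\ge\langle v,x\rangle\},\qquad B'=\{x\in C\cap\Gamma:\langle v,x\rangle>z\ge\langle u,x\rangle\}.$$

We must show that $B$ has measure at most that of $B'$. Assume $B\ne\emptyset$. We construct a reflection $\sigma$ that maps $B$ into $B'$ and has its normal in $\Pi$, so that it preserves angular measure on $\Gamma$.

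*Suppose $\|v-b\|\le1$*, that is, $\|b\|^2\le2\langle v,b\rangle$. For $x\in B$, (2) gives $\langle v-b,x\rangle>z\ge\langle v,x\rangle$, so $\langle b,x\rangle<0$. Let $\sigma x=x-2\langle b,x\rangle b/\|b\|^2$. Then $\sigma x\in C$, and

$$\langle v,\sigma x\rangle\ge\langle v-b,x\rangle>z,\qquad\langle u,\sigma x\rangle=\langle u,x\rangle+2\langle b,x\rangle\le\langle e,x\rangle\le z .$$

*Suppose $\|v-b\|>1$.* Since $\|e-b\|=\|a\|\le1$, there is $t\in[\|e\|,1)$ for which $\ell=tv-b$ is a unit vector. Note that $v-\ell=(1-t)v+b\in C$. For $x\in B$, (2) gives $\langle\ell,x\rangle>z\ge\langle v,x\rangle$.

Let $\sigma$ be the reflection exchanging $v$ and $\ell$. It adds a positive multiple of $v-\ell$ to $x$, so $\sigma x\in C$. Applying (2) at $\sigma x$,

$$\langle v,\sigma x\rangle=\langle\ell,x\rangle>z,\qquad\langle u,\sigma x\rangle\le\langle\ell,\sigma x\rangle=\langle v,x\rangle\le z .$$

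In both situations $\sigma(B)\subset B'$. ∎

### A.2 Preliminary lemmas

For $H:\mathbb R\to[0,1]$ and a standard normal $Z$, let $H^+$, $H^-$ and $H^0$ be the conditional means of $H(Z)$ given $Z>z$, $Z<-z$ and $|Z|\le z$. A *profile* is a function $H(x)=\Phi(b+tx)$ with $b\in\mathbb R$ and $t\ge0$.

**Lemma A.1 (Profiles).**

*(a) If $0<T\le S<1$, some profile has $H^+=S$ and $H^-=T$.*

*(b) If a profile has $H^++H^-\ge1$, then $2H^0\ge H^++H^-$.*

*(c) If profiles $H,L$ satisfy $H^+\ge L^+$ and $H^-\le L^-$, then $H^0/H^-\ge L^0/L^-$.*

*Proof.* (a) For each $t\ge0$, a unique $b(t)$ gives $H^+=S$, and it is continuous in $t$. At $t=0$ we have $H^-=S$. Since $H(z)\le S$, we have $H^-\le\Phi(\Phi^{-1}(S)-2tz)\to0$ as $t\to\infty$. The intermediate value theorem concludes.

(b) Let $E(x)=\Phi(b+tx)+\Phi(b-tx)$. Its conditional means on $[0,z]$ and $(z,\infty)$ are $2H^0$ and $H^++H^-$. If $b<0$, then $E<1$ everywhere, contrary to the hypothesis. So $b\ge0$, and $E'(x)=t[\Phi'(b+tx)-\Phi'(b-tx)]\le0$ for $x\ge0$.

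(c) Write $H(x)=\Phi(b+tx)$ and $L(x)=\Phi(b'+t'x)$. Suppose $t<t'$. We have $H\ge L$ at some point beyond $z$, and hence everywhere to its left. So $H^0\ge L^0$, which suffices.

Suppose $t\ge t'$. The set $\{H<L\}$ is then a left half-line, possibly empty or all of $\mathbb R$. Since $\Phi'/\Phi$ is decreasing, on this set

$$\Big(\log\frac HL\Big)'=t\,\frac{\Phi'}{\Phi}(b+tx)-t'\,\frac{\Phi'}{\Phi}(b'+t'x)\ge0 .$$

So $\min(1,H/L)$ is nondecreasing. At some point below $-z$ it is at least $\eta=H^-/L^-\le1$. Thus $H\ge\eta L$ on $[-z,z]$, and $H^0\ge\eta L^0$. ∎

**Lemma A.2 (Sections of a convex set).** *Let $C$ be closed and convex, let $u$ be a unit vector, and let $q(x)=\mathbb P(G\in C\mid\langle u,G\rangle=x)$ be the Gaussian measure of the section at $x$. Assume $q^+\ge q^-$. Then $q^0\ge q^-$. If moreover $q^-\le T\le S\le q^+$ and $S+T>1$, then*

$$q^0\ge\frac{q^-}{T}\cdot\frac{S+T}2 .$$

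*Proof.* We may assume $q^->0$. If $q$ takes the value $1$, then $C$ contains a hyperplane orthogonal to $u$. So $C=\{x:\langle u,x\rangle\in I\}$ for an interval $I$ meeting both tails. Then $q^0=1$, and both claims hold.

Otherwise $0<q^-\le q^+<1$. By Lemma A.1(a), choose a profile with $H^\pm=q^\pm$. Each tail contains a point at which $q\ge H$. By Ehrhard's inequality for the sections at these two points, $q\ge H$ between them. Hence $q^0\ge H^0\ge H^-=q^-$.

For the second claim, choose a profile with $L^+=S$ and $L^-=T$. Parts (c) and (b) give

$$q^0\ge H^0\ge\frac{q^-}{T}L^0\ge\frac{q^-}{T}\cdot\frac{S+T}{2}.\qquad∎$$

### A.3 Proof of Theorem 3.2

**Part (i).** If $k=1$, then $c=1-\alpha=D_2(z)\ge D_m(z)$. Otherwise Theorem 3.1 applies to each $C_j$ and gives unit vectors $v_j$ with

$$1-c\le\sum_j\gamma\{x\in C_j:\langle v_j,x\rangle>z\}\le\mathbb P\big(\max_j\langle v_j,G\rangle>z\big)\le1-D_m(z).$$

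**Part (ii).** Let $q_j$ be the section function of $C_j$ along $u_j$. Changing the sign of $u_j$ if necessary, assume $q_j^+\ge q_j^-$. Put

$$M=\sum_jq_j^0,\qquad T=\sum_jq_j^-,\qquad S=\min_jq_j^+ .$$

Then $c=(1-\alpha)M$, and $T\le M$ by Lemma A.2. The regions have total mass one, so

$$(1-\alpha)M+\frac\alpha2T+\frac\alpha2\sum_jq_j^+=1.\tag{3}$$

They are disjoint up to null sets, so for every set $I$ of indices

$$\frac\alpha2\sum_{j\in I}q_j^+\le\mathbb P\big(\max_{j\in I}\langle u_j,G\rangle>z\big)\le1-D_{|I|}(z).\tag{4}$$

Taking all indices gives $D_m(z)\le(1-\alpha)M+\frac\alpha2T\le M$. This is the first bound.

Next we claim that

$$S+T\le\max(1,2M).\tag{5}$$

If $S\le T$, this follows from $T\le M$. Suppose $T<S$ and $S+T>1$. Then $q_j^-\le T\le S\le q_j^+$ for every $j$. Summing the second inequality of Lemma A.2 over $j$ gives $M\ge(S+T)/2$, which proves (5).

Now apply (4) to all indices except one that attains $S$. With (3) and (5),

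$$D_{m-1}(z)\le(1-\alpha)M+\frac\alpha2(S+T)\le(1-\alpha)M+\alpha\max(\tfrac12,M).$$

If $M<1/2$, the right side is less than $1/2$. So $D_{m-1}(z)\ge1/2$ forces $M\ge1/2$, and the right side then equals $M$. ∎

## B Greedy GPPI

### B.1 Gaussian limits

Population quantities are taken under $P_n$. Define

$$\lambda_j=\frac{\Sigma_j^{-1}\sigma_j}{1+r_n},\qquad g_j=\lambda_j^T(\phi_j-\mathbb E\phi_j),\qquad R_j=Y-\theta^*-g_j ,$$

so that $V_j=\mathbb ER_j^2+r_n\mathbb Eg_j^2$. Let $\mathbb G^Lh=\sqrt n(\bar h^L-\mathbb Eh)$ and $\mathbb G^Uh=\sqrt N(\bar h^U-\mathbb Eh)$.

**Lemma B.1 (Expansions).** *In every instance,*

$$\sqrt n(\hat\theta_j-\theta^*)=\mathbb G^LR_j+r_n^{1/2}\,\mathbb G^Ug_j+o_p(1),$$

$$\sqrt n(\hat V_j-V_j)=\mathbb G^LR_j^2+r_n^{3/2}\,\mathbb G^Ug_j^2+o_p(1).$$

*Proof.* By boundedness, all first and second sample moments have error $O_p(n^{-1/2})$. Since $\Sigma_j\succeq I/K$, the matrix $\hat\Sigma_j$ is invertible with probability tending to one, and $\hat\lambda_j-\lambda_j=O_p(n^{-1/2})$. Replacing $\hat\lambda_j$ by $\lambda_j$ thus changes $\hat\theta_j$ by $O_p(1/n)$. This gives the first expansion.

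The population version of the quadratic $Q_j$ is minimized at $\lambda_j$. So $\nabla Q_j(\lambda_j)=O_p(n^{-1/2})$ and $\hat V_j=Q_j(\lambda_j)+O_p(1/n)$. Finally, $Q_j(\lambda_j)$ is the labeled mean of $R_j^2$ plus $r_n$ times the unlabeled mean of $g_j^2$, up to $O_p(1/n)$. ∎

Put $\hat Z_j=\sqrt n(\hat\theta_j-\theta^*)/\hat V_j^{1/2}$. Every subsequence has a further subsequence along which all covariances in Lemma B.1 converge and

$$\sqrt n\,(V_j-\min_lV_l)\to h_j\in[0,\infty].$$

Along it, the Lindeberg central limit theorem gives

$$\big(\hat Z_j,\ \sqrt n(\hat V_j-V_j)\big)_j\ \Rightarrow\ (Z_j,W_j)_j,\tag{6}$$

where the limit is centered Gaussian and each $Z_j$ has unit variance.

**Lemma B.2 (Limiting selection).** *In a noisy instance, along such a subsequence, $\mathbb P(\theta^*\in I_{\hat j})\to\mathbb P(|Z_J|\le z)$, where $J$ is any minimizer of $W_j+h_j$. If the instance is fixed, then every $h_j$ is $0$ or $\infty$.*

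*Proof.* Two finite scores tie with positive probability only if $W_j=W_l$ almost surely. Since the two samples are independent, this implies $\mathrm{Var}(R_j^2-R_l^2)\to0$. Now

$$R_j^2-R_l^2=2(g_l-g_j)(Y-\theta^*)+g_j^2-g_l^2 .$$

Conditioning on $f(X)$ gives

$$\mathrm{Var}(R_j^2-R_l^2)\ge\frac4K\,\mathbb E(g_j-g_l)^2 .$$

So $\mathbb E(g_j-g_l)^2\to0$. Then $V_j-V_l\to0$, and $Z_j=Z_l$ almost surely by Lemma B.1.

Almost surely, therefore, all minimizers share the same value of $Z_j$, and no $|Z_j|$ equals $z$. In an almost sure representation of (6), $\hat j$ is eventually one of these minimizers, because the rescaled penalties vanish. This proves convergence.

For a fixed instance, $(1+r_n)(V_j-V_l)$ does not depend on $n$, which gives the last claim. ∎

### B.2 Proof of Proposition 2.2

Here $\theta^*=0$, $\mathbb EB_j=0$, $B_j^2=1$ and $YB_j=Y^2$. Let $\hat p$ be the labeled mean of $Y^2$. Then, exactly,

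$$Q_j(\lambda)=Q(\lambda)-\frac n{n-1}(\bar Y-\lambda\bar B_j^L)^2-\frac{r_nN}{N-1}\lambda^2(\bar B_j^U)^2,$$

where

$$Q(\lambda)=\frac n{n-1}\big[(1-2\lambda)\hat p+\lambda^2\big]+\frac{r_nN}{N-1}\lambda^2$$

does not depend on $j$.

Put $\bar\lambda=\hat p/(1+r_n)$. Since $\hat\sigma_j=\hat p+O_p(1/n)$ and $\hat\Sigma_j=1+O_p(1/N)$, we have $\hat\lambda_j=\bar\lambda+O_p(1/n)$. Also $Q'(\bar\lambda)=O(1/n)$. Hence $Q(\hat\lambda_j)=Q(\bar\lambda)+O_p(n^{-2})$.

Let $\lambda=p/(1+r)$, $L_j=\sqrt n(\bar Y-\lambda\bar B_j^L)$ and $M_j=\sqrt n\,\lambda\bar B_j^U$. We obtain

$$n\big(\hat V_j-Q(\bar\lambda)\big)=-L_j^2-rM_j^2+o_p(1),\qquad\sqrt n\,\hat\theta_j=L_j+M_j+o_p(1).$$

All $d_j$ equal one, so the penalties cancel. The vector $(L,M)$ has a centered Gaussian limit whose covariance is continuous in $r$. The limit of $L$ is nondegenerate, so the limiting scores $L_j^2+rM_j^2$ have no ties. The coverage probability therefore converges, and its limit is continuous at $r=0$.

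At $r=0$, $M_j$ vanishes in the limit and $V_j\to p(1-p)$. The rule thus selects the largest $|Z_j|$, whose interval covers exactly when all the intervals do. Finally,

$$Y-pB_j=(1-p)Y-p\,\mathbf 1\{Y=0\}B_j ,$$

so distinct $Z_j$ have correlation $(1-p)^2p/(p(1-p))=1-p$. ∎

### B.3 Extremal noisy instances

**Lemma B.3 (Attainment).** *For every $\delta>0$, some fixed noisy instance has coverage at most $D_m(z)+\delta$, and some noisy instance has coverage at most $(1-\alpha)D_{m-1}(z)+\delta$. Both have $r>0$. The second has a unique minimizer of $V_j$ for all large $n$.*

*Proof.* Fix $k\ge1$ and $0<p<\min(1/k,1/2)$. Let $A_1,\dots,A_k$ be disjoint events of probability $p$, and set

$$U_j=\frac{p-\mathbf 1_{A_j}}{\sqrt{p(1-p)}},\qquad\rho=-\frac p{1-p},\qquad\kappa=\frac{1-2p}{\sqrt{p(1-p)}}>0 .$$

These variables are centered, have unit variance and correlation $\rho$, and satisfy

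$$U_j^2=1-\kappa U_j\qquad(1\le j\le k).\tag{7}$$

Let $U_0$ and $\xi$ be fair signs, independent of each other and of the events. Since $1+(k-1)\rho>0$, we may define

$$Y_0=U_0+\frac{U_1+\dots+U_k}{1+(k-1)\rho}.$$

Then $\mathbb E[Y_0U_j]=1$ for $0\le j\le k$.

Let $f$ encode the finitely many values of $X=(U_0,\dots,U_k)$ injectively. For $\varepsilon>0$ and $\tau\ge0$, choose the transformations and the outcome so that

$$\phi_j=Y_0-U_j,\qquad Y=Y_0+\varepsilon\xi-\tau n^{-1/2}U_0 .$$

The instance is noisy, since $\mathrm{Var}(Y\mid f(X))=\varepsilon^2$. All $\phi_j$ have the same variance $s^2=\mathbb EY_0^2-1>0$, and $\sigma_j=s^2-\tau n^{-1/2}\mathbf 1\{j\ge1\}$. Hence

$$\lambda_j\to\frac1{1+r},\qquad\sqrt n(V_j-V_0)\to\frac{2\tau}{1+r}\quad(j\ge1).$$

By Lemma B.1, (6) holds along the whole sequence. Let $\varepsilon,r\downarrow0$. The limiting residual $R_j$ tends to $U_j$. By (7) and $U_0^2=1$, the law of $(Z,W)$ then tends to the Gaussian law in which $Z$ has the covariance of $U$ and

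$$W_0=0,\qquad W_j=-\kappa Z_j\quad(j\ge1).$$

Under this law the scores have no ties, so the coverage given by Lemma B.2 converges as well.

**Simplex.** Take $k=m$, $\tau=0$ and the candidates $1,\dots,m$. The instance is fixed, and the limiting rule selects the largest $Z_j$. Its coverage is at most $\mathbb P(\max_{j\ge1}Z_j\le z)$. As $p\uparrow1/m$, we have $\rho\to-1/(m-1)$, and this probability tends to $D_m(z)$.

**Prism.** Take $k=m-1$, $\tau=\kappa z/2$ and the candidates $0,\dots,m-1$. Candidate $0$ uniquely minimizes $V_j$ for large $n$. Its limiting score is $0$, and the other scores are $\kappa(z-Z_j)$. So another candidate is selected exactly when $\max_{j\ge1}Z_j>z$, and its interval then misses. Since $Z_0$ is independent of the other coordinates, the coverage is

$$(1-\alpha)\,\mathbb P\big(\max_{j\ge1}Z_j\le z\big).$$

For $m=2$ this equals $(1-\alpha)D_1(z)$. For $m\ge3$ it tends to $(1-\alpha)D_{m-1}(z)$ as $p\uparrow1/(m-1)$.

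In both constructions, choose $p$ first and then $\varepsilon,r>0$ small enough. ∎

### B.4 Proofs of Theorem 2.1 and Corollary 2.3

**Lower bounds.** Take a subsequence attaining the limit inferior that defines the coverage, and refine it so that (6) holds. In every instance, the coverage is at least $\mathbb P(\max_j|Z_j|\le z)\ge(1-\alpha)^m$, by Šidák's inequality.

In a noisy instance, write $Z_j=\langle u_j,G\rangle$ and $W_j=\langle w_j,G\rangle$ for a standard Gaussian vector $G$. Discard the candidates with $h_j=\infty$, and keep one copy of each distinct affine function $\langle w_j,x\rangle+h_j$. The regions on which these functions are minimal are convex polyhedra.

After discarding regions with empty interior, we are in the setting of Section 3, and the coverage equals $c$ by Lemma B.2. For a fixed instance all remaining $h_j$ vanish, so the regions are cones. Theorem 3.2 gives the lower bounds in (ii) and (iii).

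**Upper bounds.** For (i), use Proposition 2.2 with $p$ close to one and then $r>0$ small. For (ii) and (iii), use Lemma B.3. This proves Theorem 2.1.

**Calibration.** The left side of each equation in Corollary 2.3 increases continuously and strictly from $0$ to $1$ on $(0,\infty)$. By the upper bounds, no value below its solution is valid. By the lower bounds, the solution itself is valid. For the prism, the required condition holds because $D_{m-1}(z)\ge1-\beta\ge1/2$ at the solution. ∎
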